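\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ehat}{\hat{\mathbb{E}}}
\newcommand{\Vhat}{\hat{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Xbar}{\bar{X}_n}
\newcommand{\one}{\mathbf{1}}
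\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Comparison inequalities under sublinear expectations]
{Comparison inequalities with the optimal dimension exponent $1/3$ for
independent random vectors under sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Hu, and then Seyoum, bounded the Euclidean distance between the
sample mean of independent vectors under a sublinear expectation and
their averaged set of means. We compare this distance, in an arbitrary
norm on $\R^d$, with the error of a classical i.i.d.\ sample mean under
the least favourable law in their averaged set of laws. For
square-integrable independent vectors under a regular sublinear
expectation, we prove:
(i)~a comparison of all tail probabilities, at every sample size, that
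loses a factor $Cd^{1/3}$ in the deviation and a universal constant in
the probability, with a corresponding moment inequality;
(ii)~a Bernstein-type inequality in every norm for bounded vectors; and
(iii)~the existence of norms in which the loss is at least
$c(d/\log d)^{1/3}$.
The optimal exponent of the dimension is therefore $1/3$, whereas John's
theorem gives $1/2$. A factor $(\log d)^{1/3}$ remains between the
upper and lower bounds.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a regular sublinear expectation $\Ehat=\sup_{P\in\cP}E_P$ with
upper capacity $\Vhat=\sup_{P\in\cP}P$, and square-integrable vectors
$X_1,\dots,X_n$ in $\R^d$ that are independent in Peng's sense. Each
$X_i$ has a convex set $\cM_i$ of admissible laws and a convex compact
set $\Theta_i$ of admissible means. Given a norm $\|\cdot\|$, put
\begin{equation}\label{eq:averages}
\cM=\frac1n\sum_{i=1}^n\cM_i,\qquad
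\Theta=\frac1n\sum_{i=1}^n\Theta_i,\qquad
\rho_\Theta(x)=\inf_{\theta\in\Theta}\|x-\theta\|,
\end{equation}
where the sums are Minkowski sums. Let $\Xbar$ be the sample mean.

For the Euclidean norm $|\cdot|$, Li and Hu~\cite{LiHu} proved
\begin{equation}\label{eq:LiHu}
\Ehat[\rho_\Theta^2(\Xbar)]\le\frac{\bar\sigma_n^2}{n},\qquad
\bar\sigma_n^2=\max_{i\le n}\inf_{\theta\in\Theta_i}\Ehat[|X_i-\theta|^2].
\end{equation}
Seyoum~\cite{Seyoum} obtained exponential tails for bounded vectors in
the same norm. He reduces the problem to martingales, and then applies
either a covering argument or the matrix Freedman inequality.

These results are instances of a general question. Peng's independence
allows the law of $X_i$ to be chosen from $\cM_i$ after
$X_1,\dots,X_{i-1}$ have been observed. How much worse than a classical
sample mean can this make $\Xbar$? Write $m(\mu)$ for the mean of a law
$\mu$, and $S_n(\mu)$ for a sum of $n$ classically independent vectors
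with law $\mu$. The classical benchmarks are
\begin{equation}\label{eq:benchmark}
\begin{aligned}
p_n(t)&=\sup_{\mu\in\cM}\Pb\bigl(\|S_n(\mu)/n-m(\mu)\|>t\bigr),\\
R_{n,q}&=\sup_{\mu\in\cM}\bigl(\E\|S_n(\mu)/n-m(\mu)\|^q\bigr)^{1/q}.
\end{aligned}
\end{equation}
For identically distributed vectors, the minimax theorem identifies the
right side of~\eqref{eq:LiHu} with $R_{n,2}^2$. So in Euclidean mean
square, adaptive choice of the laws costs nothing. For another norm,
John's theorem and orthogonality of martingale differences give
\[
\bigl(\Ehat[\rho_\Theta^2(\Xbar)]\bigr)^{1/2}\le\sqrt d\,R_{n,2}.
\]
We determine the correct power of $d$ in this inequality, and show that
the same power governs the whole tail.

\subsection{Main results}

Throughout, $c,C>0$ are universal constants whose values may change.
The vectors are independent under $\Ehat$ and belong to
$L^2(\Omega;\R^d)$.

\begin{enumerate}[(i),leftmargin=*]
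\item \emph{Comparison inequality} (Theorem~\ref{thm:comparison}).
For every norm on $\R^d$, every $n$ and every $t>0$,
\[
\Vhat\bigl(\rho_\Theta(\Xbar)>Cd^{1/3}t\bigr)\le C\,p_n(t).
\]
If the $X_i$ also belong to $L^q$, $q\ge1$, then
$(\Ehat[\rho_\Theta^q(\Xbar)])^{1/q}\le Cd^{1/3}R_{n,q}$.
For the Euclidean norm, both hold without $d^{1/3}$. Thus any classical
concentration inequality for the sample mean that is valid uniformly
over $\cM$ transfers to $\Vhat$. Boundedness is not needed.

\item \emph{Bernstein inequality} (Corollary~\ref{cor:bernstein}).
If $\|X_i\|\le M$ and $\sigma^2$ is the weak variance
in~\eqref{eq:sigma}, then for every $k\ge1$,
\[
\Vhat\biggl(\rho_\Theta(\Xbar)>
C\Bigl(R_{n,2}\sqrt{\frac dk}+\sigma\sqrt{\frac kn}+\frac{Mk}n\Bigr)\biggr)
\le e^{-k}.
\]
A covering of the dual ball gives information only when $k$ is at least
of order $d$. The proof of~(i) uses $k=d^{1/3}$.

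\item \emph{Optimality} (Theorem~\ref{thm:sharp} and
Corollary~\ref{cor:sharp}). For all large $d$ there are a norm, a
sample size $n\asymp(d/\log d)^{1/3}$, and bounded, identically
distributed vectors with $\Theta=\{0\}$, such that
\[
\Vhat(\|\Xbar\|\ge1/2)=1\qquad\text{and}\qquad p_n(2/n)\le1/d.
\]
Hence the exponent $1/3$ in~(i) cannot be lowered.
\end{enumerate}

\subsection{Related work}

The general theory is presented by Peng~\cite{Peng}. Rates in his law
of large numbers appear in~\cite{FPSS,HLL,LiHu}, scalar exponential
inequalities in~\cite{Zhang}, and Euclidean Rosenthal inequalities
in~\cite{GuZhang}. Pinelis~\cite{Pinelis} gives dimension-free
martingale bounds for $2$-smooth norms.

The closest classical result is due to Montgomery-Smith and
Pruss~\cite{MSP}. They dominate the tail of a sum of independent
vectors by that of an i.i.d.\ sum with the averaged law, with universal
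constants in every Banach space. Results~(i) and~(iii) determine the
dimension exponent in the adaptive version of their inequality.
Likewise, (ii) is an adaptive counterpart of Talagrand's
inequality~\cite{Tal96}, which has no factor $\sqrt{d/k}$. Decoupling
inequalities compare adapted sums with conditionally independent
ones~\cite{KW,Hitczenko,CoxVeraar}. They hold with universal constants
in Hilbert space, and the Euclidean case of~(i) is close to that
theory. They fail in general Banach spaces. We know of no earlier bound
for arbitrary norms and laws that improves on the exponent $1/2$ above.

Several ideas in the proofs have known sources. The martingale
reduction follows~\cite{LiHu,Seyoum}, and the method of conditioning on
an event and estimating relative entropy goes back to
Marton~\cite{Marton}. Lemma~\ref{lem:local} is related to Talagrand's
minoration for Bernoulli processes~\cite{Tal93}, and its proof by random
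tilting is in the spirit of Eldan~\cite{Eldan}. We combine it with a
reweighting theorem of Cohen et al.~\cite{Cohen}. The lower bound starts
from a tree of the kind used in sequential complexity~\cite{RST} and
compresses it by a Johnson--Lindenstrauss map~\cite{JL}. The main new
step is the rank reduction in Lemma~\ref{lem:halving}.

\section{Preliminaries}\label{sec:prelim}

We use the framework of~\cite{LiHu,Seyoum}. The space $\Omega$ is
complete, separable and metric, and $\Ehat$ is a regular sublinear
expectation on $C_{b.\mathrm{Lip}}(\Omega)$. It is represented by a
convex weakly compact set $\cP$~\cite{DHP}. We write $L^q(\Omega)$ for
the completion under $(\Ehat|\cdot|^q)^{1/q}$; the representation
remains valid there. The symbols $\Pb$ and $\E$ refer to auxiliary
classical randomness.

\begin{definition}[Independence \cite{Peng}]\label{def:indep}
The vectors $X_1,\dots,X_n$ are \emph{independent} under $\Ehat$ if,
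for $2\le i\le n$ and bounded Lipschitz $\varphi$,
\[
\Ehat[\varphi(X_1,\dots,X_i)]
=\Ehat\bigl[\Ehat[\varphi(x,X_i)]|_{x=(X_1,\dots,X_{i-1})}\bigr].
\]
\end{definition}

The sets in~\eqref{eq:averages} are defined by
\begin{align*}
\cM_i&=\Bigl\{\mu:\int\varphi\,d\mu\le\Ehat[\varphi(X_i)]
  \text{ for all }\varphi\in C_{b.\mathrm{Lip}}(\R^d)\Bigr\},\\
\Theta_i&=\bigl\{\theta:\ip z\theta\le\Ehat[\ip z{X_i}]
  \text{ for all }z\in\R^d\bigr\},
\end{align*}
where $\mu$ ranges over probability measures. By truncation,
$m(\mu)\in\Theta_i$ for $\mu\in\cM_i$. Let $T$ be the unit ball of the
norm dual to $\|\cdot\|$, and set
\begin{equation}\label{eq:sigma}
\sigma^2=\max_{i\le n}\ \sup_{\mu\in\cM_i}\ \sup_{z\in T}
\Var_\mu\ip z\cdot.
\end{equation}
In the Euclidean case $\sigma\le\bar\sigma_n$.

We will use the following three results.

\begin{proposition}[{\cite[Proposition~2.1]{HLL}}]\label{prop:HLL}
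If $X_1,\dots,X_n\in L^2(\Omega;\R^d)$ are independent, $P\in\cP$, and
$\varphi$ is bounded and Lipschitz, then
$E_P[\varphi(X_i)\mid X_1,\dots,X_{i-1}]\le\Ehat[\varphi(X_i)]$,
$P$-a.s.
\end{proposition}

\begin{theorem}[\cite{MSP}]\label{thm:MSP}
There is a universal $c_0$ such that, for classically independent
vectors $Y_1,\dots,Y_n$ in a normed space, with average law $\mu$,
\[
\Pb\bigl(\|Y_1+\dots+Y_n\|>c_0u\bigr)\le c_0\,\Pb(\|S_n(\mu)\|>u),
\qquad u>0.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{Cohen}}]\label{thm:reweight}
Let $\nu$ be a finite measure on a finite set, let
$W_0\subset L^2(\nu)$ be a subspace, and let $\Lambda>0$. There is a
$[0,1]$-valued function $a$ with $\nu(a<1)\le(\dim W_0)/\Lambda$ such
that an orthonormal basis $(\phi_j)$ of $aW_0=\{aw:w\in W_0\}$
satisfies $\sum_j\phi_j^2\le\Lambda$, $\nu$-a.e.
\end{theorem}

The last result is stated in~\cite{Cohen} for leverage scores of
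matrices. Our form follows by taking columns $\sqrt{\nu(x)}\,w(x)$, with
$w$ running through a basis of $W_0$, and prescribing the leverage
bounds $\Lambda\nu(x)$.

We also use L\'evy's inequalities \cite[Proposition~2.3]{LT}. For
independent symmetric $Y_i$ with partial sums $S_i$,
\begin{equation}\label{eq:Levy}
\max\Bigl\{\Pb\bigl(\max_i\|S_i\|>u\bigr),\
\Pb\bigl(\max_i\|Y_i\|>u\bigr)\Bigr\}\le2\,\Pb(\|S_n\|>u).
\end{equation}
Relative entropy is denoted by $\KL(\cdot\mid\cdot)$.

\section{Martingale reduction}\label{sec:reduction}

We first pass to a finite probability space. Unlike the reduction
in~\cite{Seyoum}, ours has to retain the conditional laws, and not only
their means and variances.

\begin{definition}[Finite scheme]
A \emph{finite scheme} is an $\R^d$-valued sequence
$\xi=(\xi_i)_{i\le n}$ adapted to a filtration $(\cG_i)$ on a finite
probability space. We take $\cG_0$ trivial and $\cG_n$ discrete, and
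discard null points. Let $\kappa_i$ be the conditional law of $\xi_i$
given $\cG_{i-1}$, and put
\[
\mu_\omega=\frac1n\sum_{i=1}^n\kappa_i(\omega),\qquad
\cK(\xi)=\operatorname{conv}\{\mu_\omega\},\qquad
Z=\sum_{i=1}^n\bigl(\xi_i-m(\kappa_i)\bigr).
\]
\end{definition}

\begin{lemma}[Finite reduction]\label{lem:finite}
Let $q\ge2$ and let $X_1,\dots,X_n\in L^q(\Omega;\R^d)$ be independent.
Fix $P\in\cP$ and $\varepsilon>0$. There is a Borel map $g$ with finite
range such that, under $P$, the scheme $\xi_i=g(X_i)$ with its natural
filtration has the following properties.
\begin{enumerate}[(a)]
\item $\rho_\Theta(\Xbar)\le\|Z\|/n+\Delta$, where $\Delta\ge0$ and
$(E_P\Delta^q)^{1/q}\le2\varepsilon$.
\item For $\mu\in\cK(\xi)$, $1\le q'\le q$ and $t>0$,
\begin{gather*}
\bigl(\E\|S_n(\mu)/n-m(\mu)\|^{q'}\bigr)^{1/q'}\le R_{n,q'}+2\varepsilon,\\
\Pb\bigl(\|S_n(\mu)/n-m(\mu)\|>t+\sqrt\varepsilon\bigr)
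\le p_n(t)+2\sqrt\varepsilon.
\end{gather*}
\item $\Var_{\kappa_i}\ip z\cdot\le(\sigma+\varepsilon)^2$ for all
$z\in T$ and $i\le n$.
\end{enumerate}
If $\|X_i\|\le M$ for all $i$, we may take $\|g\|\le M$.
\end{lemma}

\begin{proof}
Let $g(x)$ be a nearest point to $x$ in a finite $\varepsilon/2$-net of
the ball of radius $r$. Then
$\|x-g(x)\|\le\varepsilon/2+(\|x\|-r)^+$. Each $X_i$ is an $L^q$ limit
of bounded vectors, so $\Ehat[((\|X_i\|-r)^+)^q]\to0$ as $r\to\infty$.
For large $r$, or for $r=M$ in the bounded case, it follows that
\begin{equation}\label{eq:quant}
\int\|x-g(x)\|^q\,d\mu\le\varepsilon^q,\qquad\mu\in\cM_i,\ i\le n.
\end{equation}
By Proposition~\ref{prop:HLL}, the law of $X_i$ given an atom of
$\cG_{i-1}$ belongs to $\cM_i$. In particular,
$n^{-1}\sum_iE_P[X_i\mid\cG_{i-1}]\in\Theta$, which
with~\eqref{eq:quant} proves~(a). Also, $\kappa_i$ is the image under
$g$ of a member of $\cM_i$, which proves~(c). By convexity, every member
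of $\cK(\xi)$ is the image of a member of $\cM$. The two corresponding
centred sample means can be coupled at $L^q$ distance at most
$2\varepsilon$. This and Markov's inequality give~(b).
\end{proof}

From here until Theorem~\ref{thm:scheme}, fix a finite scheme with
probability $P$ and $\|\xi_i\|\le b$. Let $\bar\kappa_i$ be the
conditional law of $D_i=\xi_i-m(\kappa_i)$. These laws are centred and
are supported by a finite set $\cX\subset\{\|x\|\le2b\}$. Put
\begin{equation}\label{eq:s}
s^2=\max_\omega\max_{z\in T}\sum_{i=1}^n\int\ip zx^2\,d\bar\kappa_i.
\end{equation}
For a nonempty event $A$, write $E_A$ for expectation given $A$, and
define
\[
\nu_A=E_A\sum_{i=1}^n\bar\kappa_i.
\]

A \emph{kernel} on $A$ is a family $F=(F_\omega)_{\omega\in A}$ in
$L^2(\nu_A)$. We view it as an integral operator from $L^2(\nu_A)$ to
$L^2(P(\cdot\mid A))$, with singular values
$\gamma_1(F)\ge\gamma_2(F)\ge\cdots$, trace norm $\|F\|_{1,A}$, and
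Hilbert--Schmidt norm $\|F\|_{2,A}$. Its rank is the dimension of the
span of the $F_\omega$. Recall that
\begin{equation}\label{eq:factor}
\|F\|_{1,A}=\min\ \bigl(E_A|\alpha|^2\bigr)^{1/2}
\Bigl(\int|\beta|^2\,d\nu_A\Bigr)^{1/2},
\end{equation}
the minimum being over all Euclidean factorisations
$F_\omega(x)=\ip{\alpha(\omega)}{\beta(x)}$. If the sets $A'$ partition
$A$, then $\nu_A=\sum_{A'}P(A'\mid A)\nu_{A'}$. Restricting an optimal
factorisation and applying Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:concave}
\sum_{A'}P(A'\mid A)\,\|F\|_{1,A'}\le\|F\|_{1,A}.
\end{equation}

Choose $\tau(\omega)\in T$ with $\ip\tau Z=\|Z\|$, and let
$f_\omega(x)=\ip{\tau(\omega)}x$. For an integer $r\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi_r(A)=\min_{a:\cX\to[0,1]}
\Bigl\{b\int(1-a)\,d\nu_A+\sum_{j>r}\gamma_j(af)\Bigr\},
\end{equation}
where $af$ is regarded as a kernel on $A$. The second term is the trace
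norm distance from $af$ to the kernels of rank at most $r$. The first
term is the charge for damping some increments. Since $f$ has rank at
most $d$ and $\|af\|_{2,A}\le s$,
\begin{equation}\label{eq:ends}
\Phi_r(A)=0\quad\text{for }r\ge d,\qquad
\Phi_0(A)\le\Phi_r(A)+s\sqrt r\quad\text{for all }r.
\end{equation}

\begin{lemma}[Trace norm bound]\label{lem:trace}
If $P(A)=e^{-h}$, then
\[
E_A\|Z\|\le8\Phi_0(A)+2s\sqrt h+12bh.
\]
\end{lemma}

\begin{proof}
Under $Q=P(\cdot\mid A)$, write the conditional law of $D_i$ given
$\cG_{i-1}$ as $L_i\bar\kappa_i$. Let $\psi(L)=L\log L-L+1$. The chain
rule and data processing for relative entropy give
\begin{equation}\label{eq:chain}
E_A\sum_i\int\psi(L_i)\,d\bar\kappa_i\le\KL(Q\mid P)=h.
\end{equation}
With $\chi_i=\one_{\{L_i\le2\}}$, we have the elementary inequalities
\[
(1-\chi_i)L_i\le6\psi(L_i),\qquad(\chi_iL_i-1)^2\le3\psi(L_i).
\]
Take $a$ optimal for $\Phi_0(A)$ and put $I=b\int(1-a)\,d\nu_A$. Since
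$\bar\kappa_i$ is centred, $Z=Z_1+Z_2+Z_3$, where
\begin{gather*}
Z_1=\sum_i(1-a\chi_i)(D_i)\,D_i,\qquad
Z_2=\sum_i\int(a\chi_iL_i-1)\,x\,d\bar\kappa_i,\\
Z_3=\sum_i\Bigl((a\chi_i)(D_i)\,D_i-\int a\chi_iL_i\,x\,d\bar\kappa_i\Bigr).
\end{gather*}
The inequality $(1-a\chi_i)L_i\le2(1-a)+6\psi(L_i)$ gives
$E_A\|Z_1\|\le4I+12bh$.

For $Z_2$, write $a\chi_iL_i-1=(\chi_iL_i-1)-(1-a)\chi_iL_i$. Test the
first part against $z\in T$ and apply Cauchy--Schwarz
and~\eqref{eq:s} for each $\omega$. Together with~\eqref{eq:chain},
this yields $E_A\|Z_2\|\le s\sqrt{3h}+4I$.

Finally, take an optimal factorisation
$a(x)f_\omega(x)=\ip{\alpha(\omega)}{\beta(x)}$. On $A$ we have
$\ip\tau{Z_3}=\ip\alpha\Xi$, where
\[
\Xi=\sum_i\Bigl(\chi_i(D_i)\beta(D_i)
-\int\chi_iL_i\,\beta\,d\bar\kappa_i\Bigr).
\]
The summands are martingale differences under $Q$, so
$E_A|\Xi|^2\le2\int|\beta|^2d\nu_A$. Hence
$E_A\ip\tau{Z_3}\le\sqrt2\,\|af\|_{1,A}$. Adding the three estimates
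proves the lemma.
\end{proof}

\section{Concentration via rank reduction}\label{sec:rank}

We will split an event into pieces on which $\Phi_0$ is small on
average. By Lemma~\ref{lem:trace}, the cost of splitting $A$ is governed
by the \emph{entropy} $-\sum_{A'}P(A'\mid A)\log P(A'\mid A)$ of the
partition. Fix $R>0$ such that
\begin{equation}\label{eq:R}
s\le R,\qquad\E\|S_n(\mu)-nm(\mu)\|\le R\quad\text{for all }\mu\in\cK(\xi).
\end{equation}
The classical bound in~\eqref{eq:R} enters through the next lemma.

\begin{lemma}[Localisation]\label{lem:local}
Let $k\ge1$. Every nonempty event $A$ has a partition of entropy at
most $8k$ such that, for each piece $A'$, there are $B\subset\cX$ and
$z_0\in T$ with
\[
\nu_A(B)\le5k,\qquad
\int_{B^c}\ip{\tau(\omega)-z_0}x^2\,d\nu_A\le\frac{640R^2}k
\quad\text{for all }\omega\in A'.
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_A$. Choose $J=(\omega,i)$ with $\omega\sim P(\cdot\mid A)$
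and $i$ independent and uniform, and then draw $Y$ from
$\kappa_i(\omega)$. The law of $Y$ belongs to $\cK(\xi)$, and the law of
$Y-\E[Y\mid J]$ is $\nu/n$. Thus $\E\|S_n(\nu/n)\|\le2R$ by Jensen's
inequality. By symmetrisation, a sum of at most $n$ such vectors with
independent random signs has expected norm at most $4R$.

Let $(\zeta_u)_{0\le u\le1}$ be the compound Poisson process whose
jumps arrive with intensity $\nu$ and receive independent random signs.
Group its jumps into blocks of size $n$. The expected number of blocks
is at most $2$, so $\E\|\zeta_u\|\le8R$.

Fix a nonempty $A_0\subset A$, and let $\pi$ be the law of $\tau$ given
$A_0$. With $\lambda=k/(8R)$, define
\[
G(y)=\log\int e^{\lambda\ip zy}\,\pi(dz),\qquad
\pi_y(dz)=e^{\lambda\ip zy-G(y)}\pi(dz),
\]
and let $v_y(x)$ be the variance of $\ip zx$ under $\pi_y$. Then
$|G(y)|\le\lambda\|y\|$, and
\begin{align*}
G(y+x)+G(y-x)-2G(y)
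&=\log\iint\cosh\bigl(\lambda\ip{z-z'}x\bigr)\,\pi_y(dz)\pi_y(dz')\\
&\ge\log\bigl(1+\lambda^2v_y(x)\bigr).
\end{align*}
Dynkin's formula for $\zeta$ gives
\[
k\ge\E G(\zeta_1)\ge\frac12\int_0^1
\E\int\log(1+\lambda^2v_{\zeta_u})\,d\nu\,du.
\]
Since also $\lambda\E\|\zeta_u\|\le k$, some $y$ satisfies
\[
\int\log(1+\lambda^2v_y)\,d\nu+\lambda\|y\|\le3k.
\]
Put $B=\{\lambda^2v_y>1\}$, and let $z_0$ be the mean of $\pi_y$. From
$\log(1+v)\ge(\log2)\min(v,1)$ we obtain $\nu(B)\le5k$ and
$\int_{B^c}v_y\,d\nu\le5k/\lambda^2=320R^2/k$. By Markov's inequality,
the set
\[
\Bigl\{z:\int_{B^c}\ip{z-z_0}x^2\,d\nu\le640R^2/k\Bigr\}
\]
has $\pi_y$-measure at least $1/2$. Since $d\pi_y/d\pi\le e^{6k}$, its
$\pi$-measure is at least $e^{-7k}$.

We have found an admissible piece $A'\subset A_0$ with
$P(A'\mid A_0)\ge e^{-7k}$. Starting from $A$, remove such pieces until
nothing remains. Given $A$, the index of the piece containing $\omega$
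is a positive integer with mean at most $e^{7k}$. Comparison with the
geometric law bounds its entropy by $1+7k\le8k$.
\end{proof}

Two difficulties remain. The lemma gives no control on the exceptional
set $B$. Moreover, its estimates concern $\nu_A$, while $\Phi_r(A')$
involves $\nu_{A'}$, which may be concentrated on $B$. To deal with
both, we choose a weight before partitioning, so that every set of
small measure carries few dimensions. We then estimate the other
dimensions in a basis common to all the pieces.

\begin{lemma}[Halving the rank]\label{lem:halving}
Let $r\ge2$ be even, $k\ge1$ and $0<\delta\le1/2$. Every nonempty event
$A$ has a partition of entropy at most $8k$ such that
\[
\sum_{A'}P(A'\mid A)\,\Phi_{r/2}(A')
\le(1+3\sqrt\delta)\,\Phi_r(A)+\frac{20bk}\delta+72R\sqrt{\frac rk}.
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_A$ and $|\cdot|_\nu$ for the norm of $L^2(\nu)$. All
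projections below are orthogonal projections in this space.

\emph{Step 1: the weight.} Take $a_0$ optimal for $\Phi_r(A)$, and put
$N=\sum_{j>r}\gamma_j(a_0f)$. Let $W_0$ be spanned by the first $2r$
singular functions of $a_0f$ in $L^2(\nu)$, or by all of them if there
are fewer. The kernel $e^0=(I-\Pi_{W_0})a_0f$ satisfies
\[
\|e^0\|_{1,A}\le N,\qquad
\|e^0\|_{2,A}^2\le\gamma_{2r+1}(a_0f)\,N\le N^2/r.
\]
Apply Theorem~\ref{thm:reweight} to $W_0$ with $\Lambda=\delta r/(10k)$.
We obtain a weight $a_1$ and an orthonormal basis $\phi=(\phi_j)$ of
$W=a_1W_0$ with
\begin{equation}\label{eq:basis}
\nu(a_1<1)\le20k/\delta,\qquad|\phi|^2\le\Lambda,\qquad
\int|\phi|^2\,d\nu\le2r.
\end{equation}
Put $a=a_0a_1$, and write $af_\omega=w_\omega+e_\omega$ with
$w_\omega\in W$ and $e_\omega\perp W$. Since
$a_1\Pi_{W_0}a_0f_\omega\in W$, we have $e=(I-\Pi_W)a_1e^0$. The
operator $(I-\Pi_W)a_1$ is a contraction, so
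\begin{equation}\label{eq:e}
\|e\|_{1,A}\le N,\qquad\|e\|_{2,A}\le N/\sqrt r.
\end{equation}

\emph{Step 2: one piece.} Take the partition of Lemma~\ref{lem:local},
and fix a piece $A'$ with its set $B$. The positive semidefinite
operator $U=\Pi_W\one_B\Pi_W$ on $W$ has trace
\[
\int_B|\phi|^2\,d\nu\le5k\Lambda=\delta r/2.
\]
It therefore has at most $r/2-1$ eigenvalues greater than $\delta$. Let
$\Pi$ project onto the span of its other eigenvectors in $W$. Then
$\Pi$ commutes with $U$, and the operator norm of $\Pi\one_B$ is at
most $\sqrt\delta$.

Use a tilde for centring on $A'$, as in $\tilde w=w-E_{A'}w$. Since
$a\tilde f=\tilde w+\tilde e$ and $\Pi\tilde e=0$,
\[
\Pi\one_{B^c}a\tilde f=(I-U)\Pi\tilde w-\Pi\one_B\tilde e.
\]
As $\delta\le1/2$, it follows that
\begin{equation}\label{eq:recover}
|\Pi\tilde w_\omega|_\nu\le2|\one_{B^c}\tilde f_\omega|_\nu
+2\sqrt\delta\,|\tilde e_\omega|_\nu,\qquad\omega\in A'.
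\end{equation}
The mean minimises mean square distance, so
\begin{equation}\label{eq:centred}
E_{A'}|\one_{B^c}\tilde f|_\nu^2\le640R^2/k,\qquad
E_{A'}|\tilde e|_\nu^2\le E_{A'}|e|_\nu^2.
\end{equation}
On $A'$ we have the decomposition
\[
af=\bigl[E_{A'}w+(\Pi_W-\Pi)\tilde w\bigr]+\Pi\tilde w+e.
\]
It holds $\nu_{A'}$-a.e., because $\nu_{A'}\ll\nu$. The kernel in
brackets has rank at most $r/2$. Hence
\begin{equation}\label{eq:piece}
\Phi_{r/2}(A')\le b\int(1-a)\,d\nu_{A'}+\|e\|_{1,A'}
+\|\Pi\tilde w\|_{1,A'}.
\end{equation}

\emph{Step 3: averaging over the pieces.} By~\eqref{eq:basis}, the
first term of~\eqref{eq:piece} has average at most
$b\int(1-a_0)\,d\nu+20bk/\delta$. By~\eqref{eq:concave}
and~\eqref{eq:e}, the second has average at most $N$. For the third,
expand $\Pi\tilde w_\omega$ in the basis $\phi$, which does not depend
on $A'$. Then~\eqref{eq:factor} gives
\[
\|\Pi\tilde w\|_{1,A'}\le\bigl(E_{A'}|\Pi\tilde w|_\nu^2\bigr)^{1/2}
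\Bigl(\int|\phi|^2\,d\nu_{A'}\Bigr)^{1/2}.
\]
By Cauchy--Schwarz and \eqref{eq:basis}--\eqref{eq:centred}, the
average of the right side is at most
\[
2\sqrt{2r}\Bigl(R\sqrt{640/k}+N\sqrt{\delta/r}\Bigr)
\le72R\sqrt{r/k}+3\sqrt\delta\,N.
\]
Since $\Phi_r(A)=b\int(1-a_0)\,d\nu+N$, the result follows.
\end{proof}

\begin{theorem}[Concentration for finite schemes]\label{thm:scheme}
Let $\xi$ be a finite scheme with $\|\xi_i\|\le b$, and let $s,R$ be as
in~\eqref{eq:s} and~\eqref{eq:R}. If $k\ge1$ and $P(A)\ge e^{-k}$, then
\[
E_A\|Z\|\le C\bigl(R\sqrt{d/k}+s\sqrt k+bk\bigr).
\]
In particular, $\|Z\|$ exceeds the right side with probability at most
$e^{-k}$.
\end{theorem}

\begin{proof}
Let $r_0$ be the power of two in $[d,2d)$, and set
\[
r_j=2^{-j}r_0,\qquad k_j=2^{-j/2}k,\qquad\delta_j=2^{-1-j/4}.
\]
Let $J$ be the first index with $r_J=1$ or $2^J\ge k$. For $j<J$, the
number $r_j$ is even and $k_j\ge1$. Start from $A$, where
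$\Phi_{r_0}(A)=0$. At stage $j=0,\dots,J-1$, apply
Lemma~\ref{lem:halving} with parameters $(r_j,k_j,\delta_j)$ to every
current piece.

The final partition has entropy at most $8\sum_jk_j\le Ck$. Moreover,
$\prod_{j\ge0}(1+3\sqrt{\delta_j})$ is a finite universal constant, and
\[
k_j/\delta_j=2^{1-j/4}k,\qquad\sqrt{r_j/k_j}=2^{-j/4}\sqrt{r_0/k}.
\]
Thus the average of $\Phi_{r_J}$ over the final partition is at most
$C(bk+R\sqrt{d/k})$. Since $r_J\le\max(1,2d/k)$ and $s\le R$,
inequality~\eqref{eq:ends} allows us to replace $\Phi_{r_J}$ by
$\Phi_0$ at the additional cost $s+R\sqrt{2d/k}$.

The average of $\log(1/P(A'))$ is $\log(1/P(A))$ plus the entropy of
the partition, and so is at most $Ck$. Apply Lemma~\ref{lem:trace} to
each piece and average, using Jensen's inequality for the square root.
For the last assertion, take $A$ to be the event that $\|Z\|$ exceeds
the bound.
\end{proof}

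\begin{corollary}[Bernstein]\label{cor:bernstein}
Let $X_1,\dots,X_n\in L^2(\Omega;\R^d)$ be independent under $\Ehat$,
with $\|X_i\|\le M$. For every $k\ge1$,
\[
\Vhat\biggl(\rho_\Theta(\Xbar)>
C\Bigl(R_{n,2}\sqrt{\frac dk}+\sigma\sqrt{\frac kn}+\frac{Mk}n\Bigr)\biggr)
\le e^{-k}.
\]
\end{corollary}

\begin{proof}
Fix $P\in\cP$ and take the scheme of Lemma~\ref{lem:finite}. It has
$b=M$ and $s\le\sqrt n(\sigma+\varepsilon)$. For $z\in T$,
\begin{equation}\label{eq:totalvar}
\sum_i\Var_{\kappa_i}\ip z\cdot\le n\Var_{\mu_\omega}\ip z\cdot
=\E\ip z{S_n(\mu_\omega)-nm(\mu_\omega)}^2.
\end{equation}
Hence \eqref{eq:R} holds with $R=n(R_{n,2}+2\varepsilon)$. Apply
Theorem~\ref{thm:scheme} and Lemma~\ref{lem:finite}(a), let
$\varepsilon\downarrow0$, and take the supremum over $P$.
\end{proof}

\begin{remark}[Two regimes]
Let $x\ge1$. Optimising over $k\ge x$ shows that, outside an event of
capacity at most $e^{-x}$,
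\[
\rho_\Theta(\Xbar)\le C\biggl(
d^{1/4}\Bigl(\frac{\sigma R_{n,2}}{\sqrt n}\Bigr)^{1/2}
+d^{1/3}\Bigl(\frac{MR_{n,2}^2}n\Bigr)^{1/3}
+\sigma\sqrt{\frac xn}+\frac{Mx}n\biggr).
\]
The first term comes from the variance and the second from the size of
the increments. The full factor $d^{1/3}$ appears when the contribution
$M/n$ of one observation is comparable to the classical error. The
example in Section~\ref{sec:sharp} is of this kind.
\end{remark}

\section{Comparison with classical i.i.d.\ vectors}\label{sec:comparison}

We now show that a first moment comparison for bounded schemes implies
a comparison of all tails without boundedness. Let $K\ge1$ be the least
constant, for the given norm, such that every finite scheme satisfies
\begin{equation}\label{eq:K}
\max_{i,\omega}\|\xi_i\|\le b\ \text{ and }\
\sup_{\mu\in\cK(\xi)}\E\|S_n(\mu)\|\le b
\quad\Longrightarrow\quad E\Bigl\|\sum_i\xi_i\Bigr\|\le Kb.
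\end{equation}

\begin{lemma}\label{lem:K}
Every norm on $\R^d$ has $K\le Cd^{1/3}$. The Euclidean norm has
$K\le5$.
\end{lemma}

\begin{proof}
Assume the hypotheses in~\eqref{eq:K}. For $\mu\in\cK(\xi)$ we have
$\|nm(\mu)\|\le b$. Hence $\|\sum_i\xi_i\|\le\|Z\|+b$ and
$\E\|S_n(\mu)-nm(\mu)\|\le2b$.

Let $Y=\ip z{S_n(\mu)-nm(\mu)}$ with $z\in T$, and put $v^2=\E|Y|^2$.
The independent centred summands of $Y$ are bounded by $2b$, so
$\E|Y|^4\le3v^4+4b^2v^2$. If $v\ge2b$, H\"older's inequality gives
$v^6\le(\E|Y|)^2\,\E|Y|^4\le16b^2v^4$. Thus $v\le4b$ in all cases, and
$s\le4b$ by~\eqref{eq:totalvar}. Apply Theorem~\ref{thm:scheme} to the
whole space with $R=4b$ and $k=d^{1/3}$.

For the Euclidean norm, the same fourth moment calculation applies to
the vector $Y=S_n(\mu)-nm(\mu)$. Orthogonality of the $D_i$ and
\eqref{eq:totalvar}, summed over an orthonormal basis, then give
$E|Z|^2\le16b^2$.
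\end{proof}

The next proof applies~\eqref{eq:K} after a change of measure, under
which a rare event becomes typical.

\begin{lemma}[From means to tails]\label{lem:tails}
Let $\eta$ be a finite scheme with symmetric conditional laws. Suppose
that $u>0$, $0<4p\le e^{-2}$, and $\Pb(\|S_n(\mu)\|>u)\le p$ for every
$\mu\in\cK(\eta)$. Put $\eta_i^0=\eta_i\one_{\{\|\eta_i\|\le u\}}$.
Then:
\begin{enumerate}[(a)]
\item $n\mu(\|x\|>v)\le4\,\Pb(\|S_n(\mu)\|>v)$ for $v\ge u$ and
$\mu\in\cK(\eta)$.
\item $P(\|\sum_i\eta_i^0\|>24Kuj)\le(4p)^j$ for every integer $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $y=n\mu(\|x\|>v)$, inequality~\eqref{eq:Levy} gives
$1-e^{-y}\le2\Pb(\|S_n(\mu)\|>v)\le1/2$. In this range,
$y\le2(1-e^{-y})$.

(b) Write $4p=e^{-h}$. Every $\mu^0\in\cK(\eta^0)$ is the truncation of
some $\mu\in\cK(\eta)$. By reversing the signs of the large summands,
we can write $S_n(\mu^0)$ as the average of two vectors distributed as
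$S_n(\mu)$. So $\Pb(\|S_n(\mu^0)\|>u)\le2p$. By~\eqref{eq:Levy}, the
random walk with steps $\mu^0$ leaves the ball of radius $u$ within $n$
steps with probability at most $e^{-h}$. Its displacement on leaving is
at most $2u$. Restarting at each such exit gives
$\Pb(\|S_n(\mu^0)\|>2ul)\le e^{-hl}$ for integers $l\ge0$. Since
$h\ge2$,
\[
\E\exp\Bigl(\frac h{4u}\|S_n(\mu^0)\|\Bigr)
\le\sum_{l\ge0}e^{h(l+1)/2-hl}\le e^h.
\]
The variational formula for relative entropy now shows that, for any
law $\mu'$,
\begin{equation}\label{eq:DV}
n\KL(\mu'\mid\mu^0)\le2jh\quad\Longrightarrow\quad
\E\|S_n(\mu')\|\le4u(1+2j)\le12uj.
\end{equation}

Suppose that the event $A$ in~(b) has probability greater than
$e^{-jh}$, and let $Q=P(\cdot\mid A)$. Let $h_i$ be the relative
entropy of the conditional law of $\eta_i^0$ under $Q$ with respect to
that under $P$. It is $\cG_{i-1}$-measurable, and
$E_Q\sum_ih_i\le jh$ by the chain rule.

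Define a probability $Q'$ by specifying the transitions from atoms of
$\cG_{i-1}$ to atoms of $\cG_i$. Use those of $Q$ as long as
$h_1+\dots+h_i\le2jh$, and those of $P$ from the first violation
onward. The measures $Q'$ and $Q$ agree on paths with no violation.
These paths have $Q$-probability at least $1/2$, so $Q'(A)\ge1/2$.

Under $Q'$, the conditional relative entropies sum to at most $2jh$ on
every path. By joint convexity of relative entropy, every law $\mu'$ in
the set $\cK$ of the scheme $(\eta^0,Q')$ satisfies the hypothesis
of~\eqref{eq:DV} for some $\mu^0\in\cK(\eta^0)$. Thus~\eqref{eq:K}
applies with $b=12uj$ and gives $E_{Q'}\|\sum_i\eta_i^0\|\le12Kuj$.
This contradicts $Q'(A)\ge1/2$.
\end{proof}

\begin{theorem}[Comparison inequality]\label{thm:comparison}
Let $X_1,\dots,X_n\in L^2(\Omega;\R^d)$ be independent under $\Ehat$.
Let $\|\cdot\|$ be any norm on $\R^d$, and define $p_n$ and $R_{n,q}$
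by~\eqref{eq:benchmark}. For every $t>0$,
\begin{equation}\label{eq:maintail}
\Vhat\bigl(\rho_\Theta(\Xbar)>Cd^{1/3}t\bigr)\le C\,p_n(t).
\end{equation}
If $q\ge1$ and the $X_i$ also belong to $L^q(\Omega;\R^d)$, then
\begin{equation}\label{eq:mainmoment}
\bigl(\Ehat[\rho_\Theta^q(\Xbar)]\bigr)^{1/q}\le Cd^{1/3}R_{n,q},
\end{equation}
with $C$ independent of $q$. For the Euclidean norm, both inequalities
hold without the factor $d^{1/3}$.
\end{theorem}

\begin{proof}
Consider first a finite scheme $\xi$. Enlarge the space by vectors
$\xi_1',\dots,\xi_n'$ which, given $\omega$, are independent with laws
$\kappa_i(\omega)$. Given
$\cG_{i-1}\vee\sigma(\xi_1',\dots,\xi_{i-1}')$, the pair
$(\xi_i,\xi_i')$ has law $\kappa_i\otimes\kappa_i$. So
$\eta_i=\xi_i-\xi_i'$ is a finite scheme with symmetric conditional
laws, which we call $\check\kappa_i$. Each member of $\cK(\eta)$ is the
law of a difference $Y-Y'$, where $Y$ and $Y'$ are possibly dependent
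and have a common law in $\cK(\xi)$.

\emph{Tails.} Suppose that $u,p>0$ and
\begin{equation}\label{eq:hyp}
\Pb(\|S_n(\mu)-nm(\mu)\|>u)\le p\qquad\text{for all }\mu\in\cK(\xi).
\end{equation}
We claim that
\begin{equation}\label{eq:schemetail}
P(\|Z\|>CKu)\le Cp.
\end{equation}
We may assume $8p\le e^{-2}$. Then Lemma~\ref{lem:tails} applies to
$\eta$ with $(2u,2p)$ in place of $(u,p)$. It gives
\begin{equation}\label{eq:twoparts}
\max_\omega\sum_i\check\kappa_i(\|x\|>2u)\le8p,\qquad
P\Bigl(\Bigl\|\sum_i\eta_i^0\Bigr\|>48Kuj\Bigr)\le(8p)^j.
\end{equation}
Hence $P(\|\sum_i\eta_i\|>48Ku)\le16p$. On the other hand,
\[
Z=\sum_i\eta_i+\sum_i\bigl(\xi_i'-m(\mu_\omega)\bigr).
\]
Given $\omega$, the last sum has independent terms whose average law is
$\mu_\omega$ recentred. By Theorem~\ref{thm:MSP} and~\eqref{eq:hyp},
its norm exceeds $c_0u$ with probability at most $c_0p$. This
proves~\eqref{eq:schemetail}.

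\emph{Moments.} Suppose that $R>0$ and
$\E\|S_n(\mu)-nm(\mu)\|^q\le R^q$ on $\cK(\xi)$. Then~\eqref{eq:hyp}
holds with $u=64R$ and $p=64^{-q}$, and $8p\le8^{-q}\le e^{-2}$.
By~\eqref{eq:twoparts}, the $L^q$ norm of $\sum_i\eta_i^0$ is at most
$48Ku\sum_{j\ge0}8^{-j}\le CKR$.

Integrating Lemma~\ref{lem:tails}(a) gives, for every $\omega$,
\[
\sum_i\int_{\{\|x\|>2u\}}\|x\|^q\,d\check\kappa_i\le4(2R)^q.
\]
Let $J_l$ be the norm of the $l$th increment $\eta_i$ that exceeds $2u$
in norm, with $J_l=0$ if there is none. Conditioning at the successive
times of these increments, and using~\eqref{eq:twoparts} and the last
display, we get $EJ_l^q\le(8p)^{l-1}\,4(2R)^q$. Therefore
$\sum_l(EJ_l^q)^{1/q}\le CR$. Since $Z=E[\sum_i\eta_i\mid\omega]$,
Jensen's inequality yields
\begin{equation}\label{eq:schememoment}
(E\|Z\|^q)^{1/q}\le CKR.
\end{equation}

\emph{Return to $\Ehat$.} Fix $P\in\cP$ and apply
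Lemma~\ref{lem:finite}, with exponent $2$ for the tails and $\max(q,2)$
for the moments. Use~\eqref{eq:schemetail} with
$u=n(t+\sqrt\varepsilon)$ and $p=p_n(t)+2\sqrt\varepsilon$, and
use~\eqref{eq:schememoment} with $R=n(R_{n,q}+2\varepsilon)$. Let
$\varepsilon\downarrow0$ and take the supremum over $P$. This proves
both inequalities with $K$ in place of $d^{1/3}$, and
Lemma~\ref{lem:K} completes the proof.
\end{proof}

\begin{remark}[Centring]
For identically distributed vectors, $\cM=\cM_1$. In general, replacing
$X_i$ by $X_i-c_i$ with deterministic $c_i$ leaves
$\rho_\Theta(\Xbar)$ unchanged. The benchmarks may therefore be
computed after any such recentring.
\end{remark}

\section{Optimality of the exponent \texorpdfstring{$1/3$}{1/3}}
\label{sec:sharp}

We index the admissible laws by the nodes of a tree of depth $n$, and
use a norm that adds increments along a branch. An adaptive choice of
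laws can follow one branch for all $n$ steps. An i.i.d.\ sample is
unlikely to place even two increments on the same branch. The work lies
in preserving this contrast in dimension of order $n^3\log n$.

Fix an integer $N\ge2$. The nodes are the words of length at most $n$
over the alphabet $\{1,\dots,N\}\times\{-1,1\}$, and $\ell(v)$ denotes
the length of $v$. Take a Euclidean space with orthonormal basis
$e_{u,j}$, where $\ell(u)<n$ and $j\le N$. If $v$ is obtained by
appending $(j,\epsilon)$ to $u$, we call $(u,j)$ the \emph{coordinate}
of $v$, and put
\[
y_v=\epsilon\,e_{u,j},\qquad z_v=\sum_{w}y_w,
\]
where $w$ runs over the nonempty prefixes of $v$. Thus
$|z_v|^2=\ell(v)$.

Let $\Gamma$ be a linear map from this space to $\R^d$, and put
$H=\Gamma^T\Gamma-I$. Call a tuple $(v_1,\dots,v_n)$ of nonempty words
\emph{bad} if its coordinates are distinct and
$|\ip{H\sum_iy_{v_i}}{z_w}|>1$ for some node $w$. Two tuples are
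\emph{disjoint} if they have no coordinate in common.

\begin{lemma}[Compressing the tree]\label{lem:tree}
If $N\ge d\ge Cn^3\log N$, there is a map $\Gamma$ such that the
vectors $\Gamma y_v$ are distinct and span $\R^d$, and:
\begin{enumerate}[(a)]
\item $|\Gamma z_v|^2\ge\ell(v)/2$ for all $v$.
\item $|\ip{Hy_v}{z_w}|\le1$ for all $v,w$.
\item For every $(u_1,\dots,u_n)$, there are no $n$ pairwise disjoint
bad tuples in each of which the $i$th entry is a child of $u_i$ for
all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ have independent centred Gaussian entries of variance
$1/d$. The first two requirements hold almost surely. For a square
matrix $F$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:chaos}
\Pb\bigl(|\tr(HF)|>\varepsilon\|F\|_{\HS}\bigr)\le2e^{-cd\varepsilon^2}.
\end{equation}
Indeed, if $\lambda_j$ are the eigenvalues of the symmetric part of
$F$, then $\tr(HF)$ has the law of
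$d^{-1}\sum_{l\le d}\sum_j\lambda_j(g_{lj}^2-1)$ with independent
standard Gaussians $g_{lj}$. Bernstein's inequality
\cite[Theorem~2.8.2]{Vershynin} gives~\eqref{eq:chaos}.

Take $\varepsilon=1/(2\sqrt n)$. Failure of~(a) implies the event
in~\eqref{eq:chaos} for some $F=z_vz_v^T$. Failure of~(b) implies it
for some $F=y_vz_w^T$, since $\|y_vz_w^T\|_{\HS}\le\sqrt n$.

If (c) fails, let $y^{(1)},\dots,y^{(n)}$ be the sums $\sum_iy_{v_i}$
of the $n$ disjoint bad tuples. They are orthogonal, with
$|y^{(l)}|^2=n$. For suitable signs and nodes $w_l$, the matrix
$F=\sum_l\pm y^{(l)}z_{w_l}^T$ satisfies
\[
\tr(HF)>n,\qquad\|F\|_{\HS}^2=\sum_l|y^{(l)}|^2|z_{w_l}|^2\le n^3.
\]
So the event in~\eqref{eq:chaos} occurs for this matrix as well.

There are at most $V=(2N)^{n+1}$ nodes. A matrix of the last kind is
specified by $n$ parents, $n^2$ choices of a child, and $n$ signed
nodes. There are thus at most $V^n(2N)^{n^2}(2V)^n$ of them. Altogether
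we have used at most $\exp(C'n^2\log N)$ matrices, with $C'$ universal.
Each event has probability at most $2e^{-cd/(4n)}$, and a union bound
finishes the proof.
\end{proof}

\begin{theorem}[Separation from the i.i.d.\ model]\label{thm:sharp}
There is a universal $C_0$ with the following property. Let $n\ge1$,
$0<\delta\le1/2$ and $d\ge C_0n^3\log(d/\delta)$. There exist a norm on
$\R^d$, a regular sublinear expectation, and independent, identically
distributed vectors $X_1,\dots,X_n$ with $\|X_i\|\le2$ and
$\Theta=\{0\}$, such that
\[
\Vhat(\|\Xbar\|\ge1/2)=1\qquad\text{and}\qquad p_n(2/n)\le\delta.
\]
\end{theorem}

\begin{proof}
Take $N=\lceil2d/\delta\rceil$. For large $C_0$, Lemma~\ref{lem:tree}
applies and $d\ge n^3$. Define
\[
\|x\|=\max_w|\ip x{\Gamma z_w}|.
\]
This is a norm, since the $z_w$ and the $y_v$ have the same span. By
Lemma~\ref{lem:tree}(b), $\|\Gamma y_v\|\le2$.

For $\ell(u)<n$, let $\mu_u$ be uniform on the vectors $\Gamma y_v$
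with $v$ a child of $u$. This law is symmetric. Let
$\Omega=\{\Gamma y_v\}^n$, with coordinate maps $X_i$. Define $\Ehat$
by applying the functional $\varphi\mapsto\max_u\int\varphi\,d\mu_u$ to
the variables $x_n,x_{n-1},\dots,x_1$ in this order. As $\Omega$ is
finite, $\Ehat$ is a regular sublinear expectation.
Definition~\ref{def:indep} holds by construction. By convex separation,
$\cM_i=\operatorname{conv}\{\mu_u\}$ for each $i$, and $\Theta=\{0\}$.

Start at the root. At a node $u$, choose a child $v$ uniformly, output
$\Gamma y_v$, and move to $v$. The resulting law on $\Omega$ is
dominated by $\Ehat$. Under this law, $\sum_iX_i=\Gamma z_v$ for the
final leaf $v$. Lemma~\ref{lem:tree}(a) gives
$\|\sum_iX_i\|\ge|\Gamma z_v|^2\ge n/2$, which proves the first
assertion.

An i.i.d.\ sample from a law in $\cM$ is obtained by first drawing
parents $u_1,\dots,u_n$, and then drawing independent uniform children
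$v_i$ of $u_i$. Condition on the parents.

For $i\ne l$, the coordinates of $v_i$ and $v_l$ can both belong to the
support of one $z_w$ only if $u_i$ and $u_l$ are comparable in the
prefix order. If $u_i=u_l$, the two coordinates must coincide.
Otherwise, the coordinate drawn at the shorter parent must be the one
leading to the longer parent. In either case the probability is at most
$1/N$. So, outside an event of probability at most $n^2/N$, the
coordinates are distinct and
\begin{equation}\label{eq:planted}
\Bigl|\Bigl\langle\sum_iy_{v_i},z_w\Bigr\rangle\Bigr|\le1
\qquad\text{for all }w.
\end{equation}

Next, fix a maximal family of disjoint bad tuples with the given
parents. By Lemma~\ref{lem:tree}(c), it uses fewer than $n^2$
coordinates. By maximality, every bad tuple with these parents uses one
of them. Our sample is therefore bad with probability at most $n^3/N$.

If the coordinates are distinct, \eqref{eq:planted} holds, and the
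sample is not bad, then $\|\sum_i\Gamma y_{v_i}\|\le2$. Hence
$p_n(2/n)\le(n^2+n^3)/N\le\delta$.
\end{proof}

\begin{corollary}[Sharpness of the exponent]\label{cor:sharp}
Suppose that \eqref{eq:maintail} holds for all norms, sample sizes and
models in $\R^d$, with a factor $K_d$ in place of $Cd^{1/3}$ and with a
constant independent of $d$ on the right. Then
$K_d\ge c(d/\log d)^{1/3}$ for all large $d$. For fixed $q\ge1$, any
factor that can replace $Cd^{1/3}$ in~\eqref{eq:mainmoment} is at least
$c(d/(q\log d))^{1/3}$ for all large $d$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sharp} with $\delta=d^{-q}$ and
$n=\lfloor(d/(C_0(q+1)\log d))^{1/3}\rfloor$. For the tails, take $q=1$
and $t=2/n$. The right side of~\eqref{eq:maintail} is less than $1$ for
large $d$, which forces $2K_d/n\ge1/2$. For the moments,
$R_{n,q}\le2/n+2\delta^{1/q}\le4/n$, while the left side
of~\eqref{eq:mainmoment} is at least $1/2$.
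\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

The worst cost of Peng's independence, relative to i.i.d.\ sampling in
a $d$-dimensional norm, lies between $c(d/\log d)^{1/3}$ and
$Cd^{1/3}$. We have not determined whether the logarithm belongs in the
answer. A related question concerns the confidence level.
Theorem~\ref{thm:sharp} exhibits a loss of order
$(d/\log(d/\delta))^{1/3}$ at classical failure probability $\delta$,
while the factor in Theorem~\ref{thm:comparison} does not improve as
$\delta$ decreases.

The proof of Theorem~\ref{thm:comparison} gives the factor $CK$ for
each individual norm, with $K$ defined by~\eqref{eq:K}. A geometric
description of $K$ would identify further norms in which classical
concentration transfers with no dependence on the dimension. Finally,
Lemma~\ref{lem:local} uses mixtures of conditional laws from different
histories. Under a sublinear expectation these mixtures are always
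admissible. Our argument does not give the stronger decoupling
inequality in which only the conditional laws along a single history
may be used.

\end{document}
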